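\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\FONE}{FONE}
\DeclareMathOperator{\AFONE}{AFONE}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}

\title{Universal Barriers to Learning First-Order Nash Equilibria\\
in Quadratic Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
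\maketitle

\begin{abstract}
We determine which spaces occur as the set of first-order Nash equilibria (FONE) of a quadratic zero-sum game on a box. Up to homeomorphism they are exactly the nonempty compact polyhedra, even if one player controls a single number. Soleymani, Farina, Jaillet and Piliouras recently gave a six-variable game whose FONE set is a loop and an isolated point, and deduced that continuous dynamics fixing this set cannot make it a stable global attractor. Our construction gives a five-variable game whose FONE set is exactly a circle. On this game, every continuous dynamics that fixes the equilibria can be kept from approaching them by errors of arbitrarily small square sum. This stronger conclusion is false for the earlier game. We also obtain barriers that cohomology does not detect, and stably learnable games whose learning time has no computable bound. Finally, every nonempty compact polyhedron has the homotopy type of the approximate-FONE sets of an open family of quadratic zero-sum games, each with a unique exact equilibrium.
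\end{abstract}

\section{Introduction}

In a non-concave game, gradient-based learning aims at a first-order Nash equilibrium (FONE), a profile at which no feasible unilateral direction has a positive payoff derivative. Standard methods stop moving when they reach such a profile. This alone lets the topology of the FONE set restrict what they can do.

Soleymani, Farina, Jaillet and Piliouras \cite{SFJP} showed that the restriction is real for quadratic zero-sum games. Their main theorem is a game on $[0,1]^3\times[0,1]^3$ whose FONE set is a loop together with the center of the box. Products of this game contain tori. Cohomology then rules out stable global attraction to the whole FONE set. All of these sets are disconnected, however, and disconnectedness already gives the same conclusion, because every iterate of the box is connected. Moreover, a learner can use the isolated point: heading for it solves the game, even under errors (Proposition~\ref{prop:old}). It is natural to ask which sets can occur, and whether some of them leave no such escape.

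We answer the first question completely and the second affirmatively. For a graph $\Gamma$ on $\{1,\dots,n\}$, consider
\begin{equation}\label{eq:game}
f_\Gamma(x,y)=\sum_{\{i,j\}\in E(\Gamma)}x_ix_j
+\frac12\Bigl(1+y-\sum_{i=1}^n x_i\Bigr)^2-\frac12x_1y+\frac14y^2 ,
\end{equation}
where one player minimizes over $x$ and the other maximizes over the scalar $y$. On a suitable box, the FONE set of this game is exactly the independence complex of $\Gamma$. Our results are the following.

\begin{itemize}
\item \textbf{Universality.} Every nonempty compact polyhedron is homeomorphic to the entire FONE set of a quadratic zero-sum game on some $[0,1]^n\times[0,1]$, and no other spaces occur (Theorem~\ref{thm:universal}). This fails if either payoff is concave in its owner's strategy, as it is in the quadratic games of \cite{SFJP} (Proposition~\ref{prop:minimal}).

\item \textbf{A stronger barrier in fewer variables.} A game with $4+1$ variables has a circle as its FONE set. No continuous dynamics fixing the circle converges under all small square-summable errors. If a continuous map has exactly this fixed set, then no nonempty compact set of equilibria is even locally asymptotically stable (Theorem~\ref{thm:circle} and Table~\ref{tab:compare}).

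\item \textbf{Barriers beyond homology.} A quadratic game is stably learnable exactly when its FONE set is contractible. Hence there are obstructed games with trivial cohomology, and stable learnability is undecidable. Among the learnable games, the learning time of Lipschitz dynamics has no computable bound (Section~\ref{sec:beyond}).

\item \textbf{Robustness.} The full homotopy type survives approximation and quadratic perturbation, including on an open set of games with a unique FONE (Section~\ref{sec:robust}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{What continuous maps with fixed set $\FONE(G)$ can achieve.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
 & Game of \cite{SFJP} & Theorem~\ref{thm:circle}\\
\midrule
Variables & $3+3$ & $4+1$\\
FONE set & circle and a point & circle\\
Stable global attraction to the FONE set & impossible & impossible\\
Convergence under square-summable errors & possible & impossible\\
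A locally asymptotically stable set of equilibria & possible & impossible\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Shape theory explains why global attractors inherit the topology of their state space \cite{KR}. The closest work to ours is \cite{SFJP}, which brings this principle to FONE and whose model we adopt. For finite games, Kohlberg and Mertens \cite{KM} found a game whose Nash set is a circle. Demichelis and Ritzberger \cite{DR} proved that the index of an asymptotically stable Nash component equals its Euler characteristic. Bena\"im, Hofbauer and Sorin \cite{BHS} and Milionis, Papadimitriou, Piliouras and Spendlove \cite{MPPS} derived obstructions for game dynamics in terms of attractors and chain recurrence. Section~\ref{sec:general} adapts these ideas, adding time-varying updates and $\ell^p$ errors. Our main contribution is to show that their hypotheses can be met, with arbitrary topology, by quadratic zero-sum games.

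A second line of work establishes universality for finite games. Datta \cite{Datta} realized real algebraic varieties as sets of totally mixed equilibria. Balkenborg and Vermeulen realized compact semialgebraic sets up to homeomorphism, first as Nash components \cite{BV14} and then as entire Nash sets \cite{BV19}. Levy \cite{Levy} and Vigeral and Viossat \cite{VV} realized them as projections of Nash sets. These theorems allow more than two players and general-sum payoffs. We have two players and a single quadratic function, so the symmetry of its Hessian makes every interaction between two variables act in both directions. Two ingredients of \eqref{eq:game} have precedents. The edge polynomial is that of Motzkin and Straus \cite{MS}. An extra player who reacts to unwanted profiles by driving play to one chosen point of the target appears in \cite{VV}.

A third line concerns computation. Finding approximate FONE of quadratic min-max problems on boxes is PPAD-hard \cite{BCCH}. On the positive side, moving straight toward a chosen equilibrium always converges \cite{BPP}, and Wang \cite{Wang} gives convergent updates for finite games that can be evaluated efficiently. These positive results concern exact iterates. Our barriers concern stability and errors, and need no complexity assumption.

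\section{Local Nash (FONE) and Projected Stationarity}

Let $K=\X\times\Y=\prod_{i=1}^d[l_i,h_i]$ be a box with $l_i<h_i$, and write $z=(x,y)$. A \emph{quadratic game} $G$ is a zero-sum game with payoffs $u_1=-f$ and $u_2=f$, where $f$ is a polynomial of degree at most two. Its own-gradient field is $F=(-\nabla_xf,\nabla_yf)$. Norms and distances are Euclidean unless indicated, and neighborhoods are relative to $K$. A \emph{compact polyhedron} is a finite union of convex polytopes.

\begin{definition}
Fix $\eta>0$. The projected residual of $G$ is
\[
\calR(x,y)=\max\bigl\{\|x-\Proj_\X(x-\eta\nabla_xf)\|,\ \|y-\Proj_\Y(y+\eta\nabla_yf)\|\bigr\}.
\]
We put $\FONE(G)=\{\calR=0\}$ and $\AFONE_\eps(G)=\{\calR\le\eps\}$.
\end{definition}

Projection onto a box clips each coordinate. Hence $z$ is a FONE exactly when, for all $i$,
\begin{equation}\label{eq:sign}
z_i>l_i\ \Rightarrow\ F_i(z)\ge0,
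\qquad
z_i<h_i\ \Rightarrow\ F_i(z)\le0 .
\end{equation}
We will split the residual into convex pieces. Define on $K$
\[
\rho_i^0=\eta|F_i|,\qquad
\rho_i^-=\max\{z_i-l_i,\ \eta F_i\},\qquad
\rho_i^+=\max\{h_i-z_i,\ -\eta F_i\}.
\]
For $\sigma\in\{-,0,+\}^d$, let $\calR_\sigma$ be the larger of the norms of the $x$-part and the $y$-part of the vector $(\rho_i^{\sigma_i})_i$.

\begin{lemma}\label{lem:pieces}
For a quadratic game, each $\calR_\sigma$ is convex and $\calR=\min_\sigma\calR_\sigma$. The FONE set is a nonempty compact polyhedron, and $f$ takes finitely many values on it.
\end{lemma}

\begin{proof}
As $F$ is affine, the three functions are nonnegative and convex, so $\calR_\sigma$ is convex. If $F_i\ge0$, coordinate $i$ of the projected displacement has absolute value $\min\{\eta F_i,h_i-z_i\}=\min\{\rho_i^0,\rho_i^-,\rho_i^+\}$. The case $F_i\le0$ is symmetric. This gives $\calR=\min_\sigma\calR_\sigma$, so the FONE set is the union of the polytopes $Z_\sigma=\{\calR_\sigma=0\}$. It is nonempty by Brouwer's theorem. On $Z_\sigma$, each coordinate is either constant or has $\partial_if=0$, so $f$ is constant there.
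\end{proof}

\section{General Barriers to Learning Dynamics}\label{sec:general}

In this section $A\subseteq K$ is nonempty, compact and semialgebraic. This covers the exact and approximate FONE sets of quadratic games. Such a set is triangulable and is a neighborhood retract. If it is connected, any two of its points are joined within it by a semialgebraic path, which has finite length because its coordinates are piecewise monotone \cite{BCR}. Fix an open neighborhood $O$ of $A$ and a retraction $r:O\to A$.

\begin{definition}
A \emph{dynamics} is a sequence of continuous maps $T_k:K\to K$, and $\Psi_k=T_{k-1}\circ\dots\circ T_0$. It is \emph{stationary on $A$} if every $T_k$ fixes every point of $A$. It is \emph{uniformly attracting} if every neighborhood of $A$ contains some $\Psi_k(K)$. We call $A$ \emph{stably learnable} if some dynamics has both properties, and we say the same of a game when $A$ is its FONE set.

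A \emph{run} is any sequence $(z_k)_{k\ge0}$ in $K$. Its \emph{errors} are $\xi_k=\|z_{k+1}-T_k(z_k)\|$, and its \emph{$p$-cost} is $\sum_k\xi_k^p$.
\end{definition}

Stable learnability is the property excluded in \cite{SFJP}. Projected gradient descent-ascent and extragradient are stationary on the FONE set for every schedule of step sizes. For semialgebraic targets, a classical retraction argument turns the cohomological condition of \cite{SFJP} into an equivalence.

\begin{lemma}\label{lem:retract}
The following are equivalent: (i) $A$ is stably learnable; (ii) some continuous map $\Psi:K\to O$ fixes $A$ pointwise; (iii) $A$ is contractible.
\end{lemma}

\begin{proof}
Clearly (i) implies (ii). Under (ii), $r\circ\Psi$ retracts the contractible set $K$ onto $A$, which gives (iii). Under (iii), let $H:A\times[0,1]\to A$ join the identity to a constant $a$. Choose a continuous $\theta:K\to[0,1]$ equal to $0$ on $A$ and to $1$ outside a compact subset of $O$. Put $T(z)=H(r(z),\theta(z))$ on $O$ and $T(z)=a$ elsewhere. Then $T$ retracts $K$ onto $A$, and $T_k=T$ gives (i).
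\end{proof}

For a connected target we get more. The next theorem assumes no stability or uniformity, and it allows the dynamics to favor any part of $A$.

\begin{theorem}[Connected Barrier Theorem]\label{thm:connected}
Let $A$ be connected and not contractible, and let $(T_k)$ be stationary on $A$. For all $p>1$ and $\delta>0$, at least one of the following holds.
\begin{enumerate}
\item[(a)] Some run with finitely many nonzero errors and $p$-cost below $\delta$ has $\liminf_k\dist(z_k,A)>0$.
\item[(b)] From every initial point, some run of $p$-cost below $\delta$ lies outside $O$ infinitely often.
\end{enumerate}
In either case, a run of $p$-cost below $\delta$ fails to satisfy $\dist(z_k,A)\to0$.
\end{theorem}

\begin{proof}
Assume that (a) fails. We show that, for every $\beta>0$, every finite run of cost below $\delta$ can be extended, at extra cost at most $\beta$, to a later state outside $O$. Doing so repeatedly with $\beta=\delta/4,\delta/8,\dots$ proves (b). Choose $\rho>0$ with $3\rho^p\le\beta$.

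First continue the run without errors. Since (a) fails, at some later time $k_1$ the state is within $\rho$ of a point $a\in A$. Replace that state by $a$, at cost at most $\rho^p$.

Next cover $A$ by finitely many open $\rho$-balls with centers $a_1,\dots,a_m\in A$, and let $V$ be their union. Join $a$ to each $a_i$ by a path in $A$, and let $\ell$ bound the lengths of these paths. The maps $T_k$ fix $A$, so traversing a path in $N$ steps of equal arc length costs at most $\ell^pN^{1-p}$. As $p>1$, we can choose $N$ to make this at most $\rho^p$. Waiting at $a_i$ is free, and jumping from $a_i$ to a point of its ball costs at most $\rho^p$. Thus, with $k_2=k_1+N+1$, the run can be brought to any $v\in V$ at any time $k\ge k_2$, at total extra cost at most $\beta$.

It remains to find such a pair $(k,v)$ whose error-free continuation visits $K\setminus O$. Suppose there is none. Since (a) fails for error-free runs, the open sets $\Psi_k^{-1}(V)$ with $k\ge k_2$ cover $K$. Take a finite subcover and let $k_3$ be its largest index. Then $\Psi_{k_3}(K)\subseteq O$, which contradicts Lemma~\ref{lem:retract}.
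\end{proof}

\begin{corollary}[Finite-memory methods]
Let $M$ be a compact contractible metric space, let $A$ be connected and not contractible, and let $B\subseteq K\times M$ be the graph of a Lipschitz map $\mu:A\to M$. Theorem~\ref{thm:connected} holds with $K\times M$, $B$ and $O\times M$ in place of $K$, $A$ and $O$, using the product metric.
\end{corollary}

\begin{proof}
The state space is compact and contractible, points of $B$ are joined by paths of finite length in $B$, and $O\times M$ retracts onto $B\cong A$. The proof used nothing else.
\end{proof}

A condition on the Euler characteristic $\chi$ rules out local stability as well. The following is a version of the index criterion of \cite{DR}. We prove it in Appendix~\ref{app:local}.

\begin{proposition}[Local barrier]\label{prop:local}
Let $A$ be connected with $\chi(A)\ne1$.
\begin{enumerate}
\item If $T:K\to K$ is continuous and $\Fix(T)=A$, then no nonempty compact subset of $A$ is asymptotically stable.
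\item If a continuous semiflow on $K$ has all its rest points in $A$, then $A$ is not asymptotically stable. The semiflow may move along $A$.
\end{enumerate}
Here asymptotically stable means Lyapunov stable and attracting every point of some neighborhood.
\end{proposition}

\begin{remark}\label{rem:sharp}
Theorem~\ref{thm:connected} needs stationarity, as a constant map into $A$ shows. It also needs $p>1$. Following \cite{BPP}, fix $a\in A$ and let $T(z)=z+\min\{1,\dist(z,A)\}(a-z)$, so that $\Fix(T)=A$. Every run satisfies
\[
\|z_{k+1}-a\|\le\|z_k-a\|-\|T(z_k)-z_k\|+\xi_k .
\]
If $\sum_k\xi_k<\infty$, then $\sum_k\|T(z_k)-z_k\|<\infty$. The run then has finite length and converges to a point of $A$.
\end{remark}

\section{Universal Barriers for Local (First-order) Nash}

We now supply games to which Section~\ref{sec:general} applies.

\begin{center}
\fbox{\parbox{0.9\textwidth}{Every nonempty compact polyhedron is, up to homeomorphism, the whole FONE set of a quadratic zero-sum game in which one player controls a single number.}}
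\end{center}

\subsection{Warm-up: A Circle with No Isolated Point}

We first explain why the isolated point matters. The game of \cite{SFJP} has $K=[0,1]^6$ and FONE set $S\cup\{c\}$, where $S\subseteq\partial K$ is a loop and $c$ is the center of $K$.

\begin{proposition}\label{prop:old}
For that game, let $\theta(z)=\min\{1,\dist(z,S)\}$ and $T(z)=z+\theta(z)(c-z)$. Then $\Fix(T)=S\cup\{c\}$, the point $c$ is asymptotically stable, and every run with $\xi_k\to0$ approaches $S\cup\{c\}$.
\end{proposition}

\begin{proof}
The first two claims are immediate, since $\theta$ is bounded away from zero near $c$. Put $v_k=\|z_k-c\|_\infty\le\frac12$. Then
\[
v_{k+1}\le v_k-\theta(z_k)v_k+\xi_k,
\qquad \theta(z_k)\ge\tfrac12-v_k .
\]
If $v_k\to\frac12$, the first inequality gives $\theta(z_k)\to0$, so the run approaches $S$. Otherwise, for every small $\alpha>0$, we have $v_k\le\frac12-\alpha$ infinitely often. For large $k$, the value $v_k$ drops by a fixed amount whenever it lies in $[\alpha,\frac12-\alpha]$, and $v_k<\alpha$ implies $v_{k+1}<2\alpha$. Hence $\limsup_k v_k\le2\alpha$, and so $z_k\to c$.
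\end{proof}

The following smaller game admits no such map.

\begin{theorem}\label{thm:circle}
On $\X=[0,14]\times[0,1]^3$ and $\Y=[0,8]$, let
\[
f(x,y)=x_1x_2+x_3x_4+\tfrac12(1+y-x_1-x_2-x_3-x_4)^2-\tfrac12x_1y+\tfrac14y^2 .
\]
The FONE set is the closed four-edge path in $\{y=0\}$ through the unit vectors $e_1,e_3,e_2,e_4$. It is a circle, so all conclusions of Theorem~\ref{thm:connected} and Proposition~\ref{prop:local} hold for it.
\end{theorem}

This is the case $E(\Gamma)=\{\{1,2\},\{3,4\}\}$ of Theorem~\ref{thm:main} below. At $y=0$, the circle is the set of minimizers of $f$. Player~1 also has the unwanted stationary point $x=(\frac15,\frac15,\frac15,\frac15)$, but there $\partial_yf=\frac1{10}$, so player~2 moves. What has to be proved is that no new equilibrium appears at any $y>0$.

\subsection{A Quadratic Zero-sum Game for Every Polyhedron}

Let $\Gamma$ be a simple graph on $\{1,\dots,n\}$ with $n\ge1$. Its independence complex is
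\[
I(\Gamma)=\Bigl\{x\in\R^n_{\ge0}:\ \sum_ix_i=1,\quad x_ix_j=0\text{ for all }\{i,j\}\in E(\Gamma)\Bigr\}.
\]
Let $G_\Gamma$ be the game with $f=f_\Gamma$ from \eqref{eq:game} on
\[
\X=[0,3n+2]\times[0,1]^{n-1},\qquad \Y=[0,2n].
\]
Write $\gamma=1+y-\sum_ix_i$, and let $s_i\ge0$ be the sum of $x_j$ over the neighbors $j$ of $i$. Then
\begin{equation}\label{eq:grad}
\partial_{x_1}f=s_1-\gamma-\frac y2,\qquad
\partial_{x_i}f=s_i-\gamma\quad(i\ge2),\qquad
\partial_yf=\gamma+\frac{y-x_1}2 .
\end{equation}

\subsubsection{A Quadratic Gadget on a Graph}

Call $x\in\X$ \emph{stationary against $y$} if it satisfies player~1's part of \eqref{eq:sign}. That is, $\partial_{x_i}f\le0$ whenever $x_i>0$, and $\partial_{x_i}f\ge0$ whenever $x_i$ is below its upper bound. We allow $y$ slightly beyond $\Y$ for use in Section~\ref{sec:robust}.

\begin{lemma}\label{lem:gadget}
Let $0\le y\le2n+\frac12$, and let $x\in\X$ be stationary against $y$. Then one of the following holds:
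\begin{enumerate}
\item[(A)] $y>0$, $x=(1+\frac32y)e_1$ and $\partial_yf<0$;
\item[(B)] $y\le2n-2$ and $\partial_yf>0$;
\item[(C)] $y=0$ and $x\in I(\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x_1=3n+2$, then $\gamma+\frac y2\le1+\frac32y-x_1\le-\frac14$. This gives $\partial_{x_1}f>0$, contrary to stationarity. So $x_1$ is below its upper bound, and
\begin{equation}\label{eq:key}
s_1\ge\gamma+\frac y2,\qquad\text{with equality if }x_1>0 .
\end{equation}

\emph{Case $\gamma<0$.} For $i\ge2$ we have $\partial_{x_i}f>0$, so $x_i=0$. Hence $s_1=0$ and $x_1=1+y-\gamma>0$. Equality in \eqref{eq:key} gives $\gamma=-y/2$. Thus $y>0$, $x_1=1+\frac32y$ and $\partial_yf=-\frac12-\frac34y$. This is (A).

\emph{Case $\gamma\ge0$ and $\gamma+y>0$.} By \eqref{eq:key}, $s_1>0$, so some neighbor $j$ of vertex $1$ has $x_j>0$. Stationarity in $x_j$ gives $\gamma\ge s_j\ge x_1$. Therefore $\partial_yf\ge(\gamma+y)/2>0$. Also $y\le2s_1\le2(n-1)$ by \eqref{eq:key}. This is (B).

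\emph{Case $\gamma=y=0$.} Here $\sum_ix_i=1$ and $\partial_{x_i}f=s_i$ for every $i$. Thus $x_i>0$ forces $s_i=0$. This is (C).
\end{proof}

\subsubsection{Scalar Forcing and the Quadratic Zero-sum Game}

The scalar player now eliminates the first two alternatives.

\begin{theorem}[FONE set of the graph game]\label{thm:main}
For every graph $\Gamma$, we have $\FONE(G_\Gamma)=I(\Gamma)\times\{0\}$.
\end{theorem}

\begin{proof}
At a FONE, $x$ is stationary against $y$. Alternative (A) violates \eqref{eq:sign} because $y>0$ and $\partial_yf<0$. Alternative (B) violates it because $y<2n$ and $\partial_yf>0$. So (C) holds.

Conversely, let $x\in I(\Gamma)$ and $y=0$. Then $\gamma=0$, so $\partial_{x_i}f=s_i\ge0$, with equality whenever $x_i>0$. Also $\partial_yf=-x_1/2\le0$. Hence \eqref{eq:sign} holds.
\end{proof}

\begin{theorem}[Universality]\label{thm:universal}
Let $P$ be a nonempty compact polyhedron. For some $n$ there are a quadratic zero-sum game $G$ on $[0,1]^n\times[0,1]$, with integer coefficients of size $O(n^2)$, and a linear map that restricts to a homeomorphism $\FONE(G)\to P$. One may take $n$ to be the number of nonempty faces in any triangulation of $P$. Conversely, the FONE set of every quadratic zero-sum game on a box is a nonempty compact polyhedron.
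\end{theorem}

\begin{proof}
List the nonempty faces of a triangulation of $P$, and let $b_1,\dots,b_n$ be their barycenters. Join two faces in $\Gamma$ when neither contains the other. The independent sets of $\Gamma$ are the chains of faces. Thus $x\mapsto\sum_ix_ib_i$ is a simplicial isomorphism from $I(\Gamma)$ to the barycentric subdivision of $P$. Apply Theorem~\ref{thm:main}, rescale $x_1$ and $y$ to $[0,1]$, and multiply the payoff by $4$. These changes preserve \eqref{eq:sign} and make the coefficients integers of size $O(n^2)$. The converse is Lemma~\ref{lem:pieces}.
\end{proof}

A game with polynomial payoffs on compact convex semialgebraic strategy sets has a nonempty compact semialgebraic FONE set, which is triangulable. So higher degree, more players and general-sum payoffs produce no further homeomorphism types.

In $G_\Gamma$ neither player has a concave payoff. This is unavoidable. In particular, the diagonal forcing of \cite{SFJP}, in which player~2 is concave, cannot produce even a circle alone.

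\begin{proposition}[Both players must be non-concave]\label{prop:minimal}
If $f$ is quadratic and is concave in $y$ or convex in $x$, then the FONE set is contractible or disconnected.
\end{proposition}

The proof is in Appendix~\ref{app:minimal}.

\subsection{High-dimensional Barriers and Barriers beyond Homology}\label{sec:beyond}

We use Novikov's theorem in the following form: no algorithm decides whether a given finite simplicial complex of dimension at most five is contractible (see \cite[Appendix]{Tancer}).

\begin{corollary}\label{cor:beyond}
A quadratic game is stably learnable if and only if its FONE set is contractible. Moreover:
\begin{enumerate}
\item For each $q\ge1$, a quadratic game in $2q+3$ variables has FONE set homeomorphic to $S^q$. Theorem~\ref{thm:connected} and Proposition~\ref{prop:local} apply to it.
\item Some quadratic game is not stably learnable although its FONE set has the cohomology of a point, for every coefficient group.
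\item Stable learnability of quadratic games with integer coefficients on $[0,1]^n\times[0,1]$, with $n$ part of the input, is undecidable.
\end{enumerate}
\end{corollary}

\begin{proof}
The criterion is Lemma~\ref{lem:retract}. If $\Gamma$ consists of $q+1$ disjoint edges, then $I(\Gamma)$ is the join of $q+1$ copies of $S^0$. This is $S^q$, which is connected and has Euler characteristic $0$ or $2$. For the second claim, apply Theorem~\ref{thm:universal} to a finite acyclic complex with nontrivial fundamental group, such as \cite[Example~2.38]{Hatcher}. The third follows from Novikov's theorem, because the construction in Theorem~\ref{thm:universal} is effective.
\end{proof}

For comparison, the product games of \cite{SFJP} use $6q$ variables to reach degree $q$, and their FONE sets have $2^q$ components.

There is also a quantitative barrier when the FONE set is contractible. The idea of converting undecidability into geometric lower bounds comes from Nabutovsky \cite{Nab}. The proof is in Appendix~\ref{app:time}.

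\begin{theorem}[No computable bound on learning time]\label{thm:time}
Let $\kappa$ be a computable function from positive integers to positive integers. For infinitely many $n$ there is a graph $\Gamma$ on $n$ vertices for which $G_\Gamma$ is stably learnable and the following holds. Every dynamics of $\kappa(n)$-Lipschitz maps that is stationary on $\FONE(G_\Gamma)$ satisfies
\[
\max_{z\in K}\dist\bigl(\Psi_k(z),\FONE(G_\Gamma)\bigr)>\tfrac1{20}
\qquad\text{for all }k\le\kappa(n).
\]
\end{theorem}

\subsection{Robust Approximate Barrier}\label{sec:robust}

In \cite{SFJP}, one cohomology class is shown to survive approximation and perturbation. For quadratic perturbations we determine the whole homotopy type. This preserves connectedness and the Euler characteristic, which the stronger barriers need.

\begin{theorem}\label{thm:robust}
Every quadratic game $G$ has a constant $m_G>0$ with the following property. Let $\widetilde G$ be a quadratic game on the same box in which each player's own-gradient is uniformly within $\delta$ of that in $G$, and put $\tau=\eta\delta$. If $\tau\le\eps<m_G-\tau$, then $\AFONE_\eps(\widetilde G)$ is homotopy equivalent to $\FONE(G)$.
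\end{theorem}

\begin{proof}
Consider the nonempty sets $J$ of sign patterns with $\bigcap_{\sigma\in J}Z_\sigma=\emptyset$. For each of them, $\min_K\max_{\sigma\in J}\calR_\sigma>0$. Let $m_G$ be the least of these finitely many numbers.

By Lemma~\ref{lem:pieces}, $\AFONE_\eps(\widetilde G)$ is the union of the compact convex sets $\widetilde Z_\sigma=\{\widetilde\calR_\sigma\le\eps\}$. Each $\rho_i^{\sigma_i}$ is $1$-Lipschitz in $\eta F_i$, so $|\widetilde\calR_\sigma-\calR_\sigma|\le\tau$. Hence
\[
Z_\sigma\subseteq\widetilde Z_\sigma\subseteq\{\calR_\sigma<m_G\}.
\]
A subfamily of $(\widetilde Z_\sigma)$ therefore has a common point exactly when the corresponding subfamily of $(Z_\sigma)$ does. The two families have the same nerve. By the nerve theorem, a finite union of compact convex sets in $\R^d$ is homotopy equivalent to its nerve \cite{BKRR}.
\end{proof}

\begin{corollary}\label{cor:open}
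Let $P$ be a nonempty compact polyhedron. There are a box and an $\eps_0>0$ with the following property. For each $0<\eps<\eps_0$, there is a nonempty open set of quadratic games on that box, each of which has exactly one FONE and has $\AFONE_\eps$ homotopy equivalent to $P$.
\end{corollary}

\begin{proof}
Choose $\Gamma$ with $I(\Gamma)\cong P$, and put $\eps_0=m_{G_\Gamma}/2$. By Theorem~\ref{thm:robust}, the homotopy statement holds for all quadratic games in an open neighborhood of $G_\Gamma$. For small $t\in(0,\frac12]$, this neighborhood contains the game with payoff $f_\Gamma(x,y+t)$.

Apply Lemma~\ref{lem:gadget} at $y+t$ to a FONE of this game. Alternative (C) is impossible, and (B) violates \eqref{eq:sign}. So (A) holds, which forces $y=0$ and $x=(1+\frac32t)e_1$. At this point $x_1$ is interior and $\partial_{x_1}^2f=1$. All other coordinates are at their lower bounds with strict signs, namely $\partial_{x_i}f=t/2>0$ and $\partial_yf<0$.

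Now perturb the coefficients slightly. By compactness and continuity of the residual, all FONE stay near this point. The strict signs force $x_2=\dots=x_n=y=0$, and then the linear equation $\partial_{x_1}f=0$ determines $x_1$. So there is at most one FONE, and Lemma~\ref{lem:pieces} provides one.
\end{proof}

Taking $\Gamma$ as in Theorem~\ref{thm:circle}, we obtain an open set of five-variable games with a unique equilibrium for which Theorem~\ref{thm:connected} and Proposition~\ref{prop:local} apply to $A=\AFONE_\eps$. Thus a continuous method that halts once its residual is at most $\eps$ meets the barrier on a set of games of positive volume.

\section{Conclusion}

Quadratic zero-sum games on boxes realize every topological type of FONE set that polynomial games can have, and one scalar strategy for the second player is enough. The connected examples obstruct convergence under small errors as well as local asymptotic stability. Convergence of exact iterates to some equilibrium remains possible, as Remark~\ref{rem:sharp} shows. We do not know whether a connected non-contractible FONE set can occur in a quadratic game with fewer than five variables.

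\appendix

\section{Proofs and Details}

\subsection{The Local Barrier}\label{app:local}

We use the Lefschetz--Hopf theorem \cite[VII.5--6]{Dold}. For a continuous self-map of a compact polyhedron, the Lefschetz number equals the fixed point index, and the index depends only on the restriction of the map to an open neighborhood of its fixed set.

\begin{lemma}\label{lem:index}
Let $T:K\to K$ be continuous with $\Fix(T)\subseteq A$. Suppose that $A$ is asymptotically stable and that $T|_A:A\to A$ is homotopic to the identity. Then $\chi(A)=1$.
\end{lemma}

\begin{proof}
The basin $W$ of $A$ is open. By stability and compactness, $\dist(T^kz,A)\to0$ uniformly on compact subsets of $W$. Hence
\[
L(z)=\sup_{k\ge0}\,(2-2^{-k})\dist(T^kz,A)
\]
is continuous on $W$, and the supremum is attained. We have $L=0$ on $A$, $L\ge\dist(\cdot,A)$, and $L(Tz)<L(z)$ off $A$. For small $c>0$, the set $C=\{L\le c\}$ is compact, and $A\cup T(C)$ is a compact subset of the open set $\{L<c\}$. Choose a finite union of boxes $D\subseteq C$ whose interior in $K$ contains $A\cup T(C)$. Then $T(D)\subseteq D$, and all fixed points of $T$ lie in that interior. So $T|_D$ has the same Lefschetz number as $T:K\to K$, which is $1$.

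Let $\iota:A\to D$ be the inclusion. For large $k$, we have $T^k(D)\subseteq O$, and the segment from $T^kz$ to $r(T^kz)$ lies in $D$ for every $z\in D$. Thus $T^k\simeq\iota rT^k$ as self-maps of $D$, while $rT^k\iota=(T|_A)^k\simeq\mathrm{id}_A$. In rational homology, $\iota_*$ is therefore injective, $(T|_D)_*$ is the identity on its image, and $(T|_D)_*$ is nilpotent on the quotient by that image. The Lefschetz number of $T|_D$ is thus $\chi(A)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
For the first claim, let $B\subseteq A$ be nonempty, compact and asymptotically stable, with basin $W$. Every point of $A$ is fixed, so $W\cap A=B$. Thus $B$ is open and closed in $A$, and $B=A$. Lemma~\ref{lem:index} gives $\chi(A)=1$, a contradiction.

For the second, suppose that $A$ is asymptotically stable for the semiflow $(\Phi_t)$, with basin $W$. We claim that $\Fix(\Phi_t)\subseteq A$ for small $t>0$. Otherwise there are $t_j\downarrow0$ and $z_j\notin A$ with $\Phi_{t_j}z_j=z_j$. These periodic points lie outside $W$, so along a subsequence they converge to some $z\notin W$. For each $t\ge0$ we have $\Phi_tz_j=\Phi_{t'_j}z_j$ with $0\le t'_j<t_j$. In the limit $\Phi_tz=z$, so $z$ is a rest point outside $A$. This proves the claim. Stability makes $A$ forward invariant, so the semiflow joins $\Phi_t|_A$ to the identity within $A$. Lemma~\ref{lem:index} again gives $\chi(A)=1$.
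\end{proof}

\subsection{Games with a Concave Player}\label{app:minimal}

\begin{proof}[Proof of Proposition~\ref{prop:minimal}]
By exchanging the players, assume that $f$ is concave in $y$. Suppose that $A=\FONE(G)$ is connected, and let $S\subseteq\X$ be its projection, a compact polyhedron. Put $g(x)=\max_{y\in\Y}f(x,y)$. Choose $\lambda>0$ so that $f+\frac\lambda2\|x\|^2$ is strongly convex in $x$, and define
\[
Q(x)=\operatorname*{arg\,min}_{x'\in\X}\Bigl(g(x')+\frac\lambda2\|x'-x\|^2\Bigr).
\]
The minimizer is unique, so $Q$ is continuous, and
\begin{equation}\label{eq:descent}
g(Qx)\le g(x)-\frac\lambda2\|Qx-x\|^2 .
\end{equation}
The convex-concave function $(x',y)\mapsto f(x',y)+\frac\lambda2\|x'-x\|^2$ has saddle points, and each has first component $Qx$. They are characterized by first-order conditions, which at $x'=x$ reduce to \eqref{eq:sign}. Hence $\Fix(Q)=S$.

By Lemma~\ref{lem:pieces} and connectedness, $f$ is constant on $A$. Concavity gives $g(x)=f(x,y)$ for $(x,y)\in A$, so $g$ is constant on $S$. By \eqref{eq:descent}, every minimizer of $g$ lies in $S$. Thus $S$ is the set of minimizers of $g$. For each $\alpha>0$, the decrease $g(x)-g(Qx)$ has a positive lower bound on the compact set $\{g\ge\min g+\alpha\}$. So the iterates of $Q$ attract $\X$ uniformly to $S$, and Lemma~\ref{lem:retract}, applied in the box $\X$, shows that $S$ is contractible.

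The fiber of $A$ over $x\in S$ consists of the maximizers of the concave function $f(x,\cdot)$ that satisfy player~1's sign conditions. These conditions are affine in $y$, so the fiber is convex. By Smale's theorem \cite{Smale}, a continuous surjection between connected compact polyhedra whose fibers are contractible and locally contractible induces isomorphisms on all homotopy groups. Whitehead's theorem now shows that $A$ is contractible.
\end{proof}

\subsection{The Lower Bound on Learning Time}\label{app:time}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Consider only graphs with $\dim I(\Gamma)\le5$. Barycentric subdivision preserves dimension, so contractibility of $I(\Gamma)$ is undecidable in this class. Identify $x$ with $(x,0)$. Then $A=\FONE(G_\Gamma)=I(\Gamma)$ is a subcomplex of the simplex $\Sigma=\operatorname{conv}(e_1,\dots,e_n)\subseteq K$, and every point of $A$ has a coordinate of size at least $\frac16$.

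A \emph{certificate of depth $m$} is a labeling $\lambda$ of the vertices of the $m$-th barycentric subdivision of $\Sigma$ by $\{1,\dots,n\}$ such that
\begin{itemize}
\item the labels on each simplex form an independent set of $\Gamma$, and
\item $v_{\lambda(v)}>0$ for each vertex $v\in A$.
\end{itemize}
Given a certificate, extend $v\mapsto e_{\lambda(v)}$ affinely on each simplex. This maps $\Sigma$ into $A$ and each face of $A$ into itself. Its restriction to $A$ is therefore both null-homotopic and homotopic to the identity, so $A$ is contractible. Whether a certificate of a given depth exists can be decided by finite search.

Suppose that $\Psi:K\to K$ is $\Lambda$-Lipschitz, fixes $A$ pointwise, and has image within distance $\frac1{20}$ of $A$. The $m$-th subdivision has mesh at most $\sqrt2(1-1/n)^m$. From $n$ and an integer $\Lambda$ we can compute an $m$ that makes this at most $1/(20\Lambda)$. Let $\lambda(v)$ index a largest $x$-coordinate of $\Psi(v)$. That coordinate is at least $\frac16-\frac1{20}$, which gives the second condition since $\Psi(v)=v$ on $A$. For the first, fix a vertex $w$ of a simplex and a point $a\in A$ within $\frac1{20}$ of $\Psi(w)$. Every vertex $v$ of that simplex satisfies
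\[
a_{\lambda(v)}\ge\Psi(v)_{\lambda(v)}-\tfrac2{20}\ge\tfrac16-\tfrac3{20}>0 .
\]
The labels thus lie in the support of $a$, which is independent. So a certificate of depth $m$ exists.

If the theorem failed, then for all but finitely many $n$, every $n$-vertex graph in our class with contractible $I(\Gamma)$ would admit such a map $\Psi=\Psi_k$ with $\Lambda=\kappa(n)^{\kappa(n)}$. Searching for a certificate of the corresponding depth, with a finite table for the exceptional graphs, would then decide contractibility. This contradicts Novikov's theorem.
\end{proof}

\end{document}
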